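\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cc}{\bm{c}}
\newcommand{\Cm}{\bm{C}}
\newcommand{\fd}{f^{\dagger}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Self-Labeling Refinery Recovers Corrupted Labels\\ Without Small Augmentations or Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-labeling refinery (SLR) trains a network on a mixture of the given label of a crop and the prediction on its positive, another crop of the same sample. Zhou et al.\ (2021) gave a label recovery guarantee for SLR when the crops lie within distance $\widetilde O(\delta\lambda^2/K^2)$ of their $K$ samples and at most a fraction $\delta/32$ of the labels is wrong. Here $\delta$ is the label separation and $\lambda$ is a kernel eigenvalue. Their proof covers one stopping time. We prove recovery for \emph{every} radius at which the crop regions of different samples are disjoint up to sign, and at \emph{all} sufficiently late iterations. Any corruption level below $\delta/4$ is allowed, and any level below $1/2$ with one-hot labels. We assume that the positives mix the crops of each sample, as independently drawn positives do. For sigmoid and softplus networks and a constant angular gap between the regions, polynomial width and time suffice. At such radii no learner that ignores the positives can succeed, which rules out early stopping and self-distillation. We also find the order of the mixing weight needed for exact recovery at all late times. For small radii we reduce the required width as well.
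\end{abstract}

\section{Introduction}
Contrastive learning treats two crops of one image as a positive pair. The labels attached to the crops are often inaccurate, and Zhou, Xiong, Yuan and Hoi \cite{zhou} proposed to repair them during training. Their self-labeling refinery (SLR) replaces the label $y$ of a crop $x$ by $(1-\alpha)y+\alpha f(\tilde x)$, where $f$ is the current network and $\tilde x$ is a positive of $x$. Their main theorem \cite[Theorem 2]{zhou} concerns a network with one hidden layer and adversarially corrupted labels. It asserts that both the refined labels and the network identify the true classes.

\noindent\textbf{Motivation.} That theorem does not show what the positive is for. Its proof evaluates the network at $x$ instead of $\tilde x$. The residual is then $(1-\alpha)(f(x)-y)$, so SLR is ordinary gradient descent with a smaller step. The analysis accordingly inherits two restrictions from the theory of early stopping \cite{li}. First, the augmentation radius $\eps$ must vanish polynomially in the number $K$ of samples, whereas practical augmentations move an image far. Second, the trajectory is controlled only up to a stopping time, after which the network may memorize the wrong labels. We show that using the positive removes both restrictions.

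\noindent\textbf{Contributions.} Our first result is a lower bound. At a constant radius, even with two orthogonal samples, no learner that sees only crops and labels can recover the true labels (Theorem~\ref{thm:lower}). No refinement of the early stopping analysis can therefore reach this regime.

Our main result is that SLR does reach it (Theorems~\ref{thm:main} and~\ref{thm:Q}). We keep the network, initialization and loss of \cite{zhou}, and allow any non-affine activation in their class. The guarantee improves in three ways.
\begin{itemize}
\item \emph{Radius.} The condition $\eps\le\widetilde O(\delta\lambda^2/K^2)$ is replaced by disjointness, up to sign, of the regions containing the crops of different samples. No kernel eigenvalue is assumed to be positive.
\item \emph{Time.} With high probability all training crops are classified correctly at all iterations $t\ge t_0$. The width is finite and does not depend on a time horizon.
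\item \emph{Corruption.} The condition $\rho\le\delta/32$ becomes $\rho<\delta/4$, which is the limit for SLR with scalar labels. With one-hot labels it becomes $\rho<1/2$, which is the limit for any method.
\end{itemize}
For sigmoid and softplus activations and a constant gap between the regions, the width and $t_0$ are polynomial and do not depend on the dimension. We also bound the error on unseen augmentations.

Finally, we return to the small radii of \cite{zhou}. There we keep the guarantee for every augmentation, and the term $K^2\|\Cm\|^4/\lambda^4$ in the width drops to $K\|\Cm\|^2/\lambda^2$, where $\Cm$ is the matrix of samples (Theorem~\ref{thm:small}). We also show that our requirement $1-\alpha=O(1/\sqrt{\rho n})$ for exact recovery of $n$ crops has the optimal order (Theorem~\ref{thm:sharp}).

\noindent\textbf{Other Related Work.} Li et al.\ \cite{li} introduced the data model. They proved that early-stopped gradient descent tolerates $\rho\le\delta/8$ when $\eps\le\widetilde O(\delta\lambda^2/K^2)$. Dong et al.\ \cite{dong} avoid early stopping by self-distillation, for two classes and $\rho<1/2$. They need a radius below order $1/\sqrt{nd}$ and a width that depends on the least kernel eigenvalue over all $n$ inputs. Self-distillation of linear models on fixed features is studied in \cite{das,jeong}. None of these methods uses positives, so Theorem~\ref{thm:lower} applies to all of them. Wei et al.\ \cite{wei} show that minimizers of a consistency objective denoise pseudo-labels. Xue et al.\ \cite{xue} treat random label noise for a linear head on a minimizer of the spectral contrastive loss of \cite{haochen}. Oberman \cite{oberman} studies Laplacian regularization on the augmentation graph with few labels. These three results concern minimizers, while ours concerns the iterates of a finite network.

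Our proofs use several known ideas. SLR has the form of temporal difference learning, which Ollivier \cite{ollivier} showed to be a gradient method for reversible chains. Lemma~\ref{lem:grad}(a) is his identity. The minimizer of the resulting objective is the label propagation solution of \cite{lgc}. Comparison with a reference network follows \cite{ji,richards}, and the path length argument follows \cite{oymak}. Bounding a kernel norm by polynomial approximation follows \cite{sss}.

\section{Inspiration: A Lower Bound for Learning Without Positives}\label{sec:lower}
We first recall the model and then show that its labels cannot be recovered without the positives. Throughout, $C$ and $c$ are large and small positive absolute constants whose values may differ between formulas.

\noindent\textbf{Review of SLR.} We describe the data by a measure, so that a fixed dataset and a stream of fresh crops are treated together.

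\begin{defn}[$(\rho,\eps,\delta)$-corrupted data]\label{def:data}
Let $\cc_1,\dots,\cc_K\in\mathbb R^d$ be unit vectors, called vanilla samples, with $K\ge2$. Let $\gamma_1,\dots,\gamma_{\bar K}\in[-1,1]$ be class labels at mutual distance at least $\delta$, and let the class label $y_l^*$ be the true label of $\cc_l$. Define the caps $\cB_l=\{x:\|x\|=1,\ \|x-\cc_l\|\le\eps\}$. A labeled crop is a triple $z=(l,x,y)$ with $x\in\cB_l$ and $y$ a class label. A probability measure $\mu$ on labeled crops is $(\rho,\eps,\delta)$-corrupted if
\[
\mu(y\ne y_l^*\mid l)\le\rho\quad\text{and}\quad \mu_l:=\mu(l)\ge\mu_0>0\qquad(l=1,\dots,K).
\]
It is a \emph{dataset} if it is uniform on a list of $n$ labeled crops.
\end{defn}

The setting of \cite{zhou} is a dataset with $\mu_0$ of order $1/K$ and $\|\cc_l-\cc_{l'}\|\ge2\eps$. The wrong labels may be placed adversarially. A real prediction is turned into a class by rounding to the nearest $\gamma_r$. The network is
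\[
f(W,x)=v^\top\phi(Wx),\qquad W\in\mathbb R^{k\times d},
\]
where $k$ is even, $v_j=k^{-1/2}$ for $j\le k/2$, and $v_j=-k^{-1/2}$ otherwise. Only $W$ is trained. At iteration $t$, SLR forms $\bar y^t=(1-\alpha)y+\alpha f(W_t,\tilde x)$ and takes a gradient step on the squared error, treating $\bar y^t$ as a constant. The tangent kernel of the network is
\[
\cK(x,x')=\ip{x}{x'}\,\EE_{u\sim\mathcal N(0,I)}\big[\phi'(\ip ux)\phi'(\ip u{x'})\big].
\]
Let $\lambda$ be the least eigenvalue of $(\cK(\cc_l,\cc_{l'}))_{l,l'}$ and let $\Cm=[\cc_1\dots\cc_K]^\top$. Apart from conditions on $\alpha$ and the step size, the recovery statement of \cite{zhou} assumes
\begin{equation}\label{eq:old}
\rho\le\frac{\delta}{32},\qquad \eps\le\widetilde O\Big(\delta\min\Big\{\frac{\lambda^2}{K^2},\frac1{\sqrt d}\Big\}\Big),\qquad k\ge\widetilde\Omega\Big(\frac{K^2\|\Cm\|^4}{\lambda^4}\Big).
\end{equation}

\noindent\textbf{Impossibility Analysis.} Some restriction on the radius is unavoidable if the positives are not used.

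\begin{thm}\label{thm:lower}
Let $\eps=2\sin(\pi/16)\approx0.39$ and let $\rho\in(0,1/2)$ be rational. There are two $(\rho,\eps,2)$-corrupted datasets, each with two orthonormal vanilla samples, with the following property. Any randomized learner that sees only the pairs $(x_i,y_i)$ mislabels, on one of the two datasets, an expected fraction at least $\rho/4$ of the crops.
\end{thm}

The proof is in Appendix~\ref{app:lower}. The theorem covers gradient descent with any architecture and stopping rule, self-distillation, and SLR with $\tilde x=x$. A guarantee at constant radius must therefore use the positives, and must assume that they carry information.

\section{Label Recovery by Self-Labeling Refinery}\label{sec:main}
\subsection{Augmentations of Arbitrary Radius}
\textbf{Methodology.} For functions of $z$, the symbols $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2(\mu)$. Let $\Pi$ be conditional expectation given $l$. The \emph{mean label} $m=\Pi y$ takes a value $m_l$ on the crops of $\cc_l$, and $|m_l-y_l^*|\le2\rho$. We write $f_t=f(W_t,\cdot)$ and $s=1-\alpha$.

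\begin{assum}\label{as:net}
The activation satisfies $|\phi(0)|,|\phi'|,|\phi''|\le\Gamma$ for some $\Gamma\ge1$. The initialization is either \emph{standard}, with i.i.d.\ $\mathcal N(0,1)$ entries, or \emph{paired}, with the first $k/2$ rows drawn in this way and row $j+k/2$ equal to row $j$.
\end{assum}

\begin{assum}\label{as:pos}
The positive $\tilde z=(\tilde l,\tilde x,\tilde y)$ of $z\sim\mu$ is drawn from a Markov kernel $P$ such that $\tilde l=l$ and $(z,\tilde z)$ has the same law as $(\tilde z,z)$. For some $\kappa\in(0,1]$,
\[
\ip{h}{(I-P)h}\ge\kappa\|h-\Pi h\|^2\qquad\text{for all }h\in L^2(\mu).
\]
\end{assum}

Assumption~\ref{as:net} with standard initialization is that of \cite{zhou}. Pairing is an optional device \cite{chizat} that makes $f_0=0$. Assumption~\ref{as:pos} holds with $P=\Pi$ and $\kappa=1$ when the positive is an independent crop of the same sample, as in the training algorithm of \cite{zhou}. On a dataset, two fixed positives per crop, arranged in a cycle through the crops of each sample, give $\kappa\ge n^{-2}$. The choice $\tilde z=z$ is excluded. The label $\tilde y$ is never used.

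We study two versions of the update $W_{t+1}=W_t-\eta_tG_t$, where $G_t$ is a mean of the terms $(f_t(x)-\bar y^t)\nabla_Wf(W_t,x)$. Fix a failure probability $p\in(0,1/8]$.
\begin{itemize}
\item \emph{Averaged SLR} uses $\bar y^t=sy+\alpha Pf_t$, the mean over $\mu$, and a constant step $\eta\le1/(10\Gamma^2)$.
\item \emph{Sampled SLR} uses $\bar y^t=sy+\alpha f_t(\tilde x)$ with one fresh positive per crop. The mean is over the whole dataset or over a fresh i.i.d.\ minibatch from $\mu$. The steps are deterministic, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\le cp/\Gamma^4$.
\end{itemize}
Put $S_t=\sum_{i<t}\eta_i$. Given an accuracy $\zeta\in(0,1]$ and an error rate $\nu\in(0,1]$, we take a constant $\alpha=1-s$ and define $\omega$ by
\begin{equation}\label{eq:s}
0<s\le\min\Big\{\frac\zeta4,\ \frac{c\,\zeta^2\kappa\mu_0}{\rho},\ c\,\zeta\kappa\sqrt{\frac\nu\rho}\Big\},
\qquad \omega=\frac{\zeta}{100}\min\{\sqrt{s\mu_0},\sqrt{\kappa\nu}\}.
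\end{equation}

\noindent\textbf{Recovery Analysis.} One number measures the difficulty of the data. Let $\cH$ be the reproducing kernel Hilbert space of $\cK$ on the sphere, and let $H$ be the integral operator of $\cK$ on $L^2(\mu)$. Set $N(\theta)=\operatorname{tr}(H(H+\theta)^{-1})$ for standard initialization and $N(\theta)=0$ for paired initialization. Call $Q\ge1$ \emph{admissible} if some $g\in\cH$ satisfies
\begin{equation}\label{eq:Q}
\|g-m\|\le\omega,\qquad \|g\|_\cH^2+N(\omega^2/Q)/p\le Q .
\end{equation}
The function $g$ approximates one constant on each cap. It does not have to fit the individual corrupted labels.

\begin{thm}\label{thm:main}
Let $\mu$ be $(\rho,\eps,\delta)$-corrupted, let Assumptions~\ref{as:net} and~\ref{as:pos} and condition \eqref{eq:s} hold, and let $Q$ be admissible. Suppose $k\ge C\Gamma^4Q^2/(p^2\omega^4)$, and let $t_0$ be the first index with $S_{t_0}\ge Q/(p\omega^2)$. For either version of SLR, with probability at least $1-4p$, the following hold simultaneously for all $t\ge t_0$.

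\noindent(1) The refined label of a random pair $(z,\tilde z)$ satisfies
\[
\|\bar y^t-y^*\|\le(1-\alpha)\|y-y^*\|+\alpha(2\rho+\zeta/2),\qquad \Pr\big(|\bar y^t-m|\ge\zeta\big)<\nu .
\]
For averaged SLR with $P=\Pi$, the last probability is zero.

\noindent(2) The network satisfies
\[
\|f_t-y^*\|\le2\rho+\zeta/2,\qquad \mu\big(|f_t-m|\ge\zeta/2\big)<\nu .
\]
In particular, let $\rho<\delta/4$ and $\zeta=\delta/2-2\rho$. Then each of $\bar y^t$ and $f_t$ rounds to the true label except with probability less than $\nu$. On a dataset with $\nu=1/n$, both round to the true label for every crop and every choice of its positive.
\end{thm}

Appendix~\ref{app:main} gives a proof roadmap and the proof. The radius enters only through $Q$, which we bound next. Let $\vartheta=2\arcsin(\eps/2)$ be the angular radius of the caps, and define the angular gap
\[
\Delta=\min_{l\ne l'}\arccos|\ip{\cc_l}{\cc_{l'}}|-2\vartheta .
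\]
Thus $\Delta>0$ means that $\cB_l$ is disjoint from $\pm\cB_{l'}$ for all $l\neq l'$.

\begin{thm}\label{thm:Q}
Suppose $\Delta>0$.

\noindent(1) If $\phi$ is not affine, an admissible $Q$ exists for every $\omega$ and $p$.

\noindent(2) If $\phi$ is the sigmoid or the softplus, then $Q=(12K/\omega)^{C/\Delta}$ is admissible for paired initialization. On a dataset, $Q=(12K/\omega)^{C/\Delta}+n/p$ is admissible for standard initialization.
\end{thm}

The proof is in Appendix~\ref{app:Q}. For $\eps>0$, the condition $\Delta>0$ follows from the separation $\|\cc_l-\cc_{l'}\|\ge2\eps$ assumed in \cite{zhou}, together with $\|\cc_l+\cc_{l'}\|\ge2\eps$. It cannot be dropped. Overlapping caps may contain one point with two true labels. A sigmoid network is an odd function of $x$, so it cannot give the label $+1$ to two opposite points. The datasets of Theorem~\ref{thm:lower} have $\Delta=\pi/4$, so SLR solves them.

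\begin{cor}\label{cor}
(1) Let $\phi$ be the sigmoid or the softplus, let $\Delta$ be bounded below by a constant, and let $\rho<\delta/4$. With suitable $\alpha$ and step sizes, SLR recovers every label of a dataset at all $t\ge t_0$, where $k$ and $t_0$ are polynomial in $n$, $1/\kappa$, $1/p$ and $1/(\delta-4\rho)$. With paired initialization and error rate $\nu$, the parameter $n$ is replaced by $1/(\mu_0\nu)$.

\noindent(2) Suppose one network is trained for each coordinate of the one-hot labels, and the class with the largest coordinate is predicted. Then the recovery statements hold for every $\rho<1/2$, with $\zeta=1/2-\rho$ and with $\nu/\bar K$, $p/\bar K$ in place of $\nu$, $p$.

\noindent(3) Let the pairs $(l_i,x_i)$ of a dataset be i.i.d.\ from a law $\mu^*$, and let the labels be corrupted afterwards. Fix all parameters in advance, with $\rho<\delta/4$ and $\zeta=\delta/2-2\rho$. Outside an event of probability $5p$, if the dataset meets the hypotheses of Theorem~\ref{thm:main}, then for all $t\ge t_0$ with $S_t\le2Q/(p\omega^2)$ the classification error of $f_t$ under $\mu^*$ is at most
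\[
\nu+\frac{C\Gamma}{\zeta}\sqrt{\frac{Q}{pn}} .
\]
\end{cor}

With paired initialization, the $Q$ of Theorem~\ref{thm:Q} does not grow with $n$, so the last term tends to zero. If fresh crops are drawn at every step, then $\mu$ is the augmentation law itself, and Theorem~\ref{thm:main} bounds the test error at all $t\ge t_0$.

Both corruption thresholds are tight. Suppose $-1$, $-1+\delta$ and $1$ are class labels, and a fraction $\rho>\delta/4$ of the crops of a sample with true label $-1$ is labeled $1$. Its mean label is $-1+2\rho>-1+\delta/2$. Theorem~\ref{thm:main} with small $\zeta$ and $\nu=1/n$ then shows that scalar SLR rounds wrongly. At $\rho=1/2$, no method can tell the true label from the wrong one.

\subsection{Augmentations of Small Radius}
For small radii a much narrower network suffices, and the prediction is correct on the entire caps.

\begin{thm}\label{thm:small}
Run averaged SLR from standard initialization on $(\rho,\eps,\delta)$-corrupted data, under Assumptions~\ref{as:net} and~\ref{as:pos} and condition \eqref{eq:s}. Let $\lambda>0$ and $L=\log(1/p)$, and suppose
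\[
\eps\le\frac{c\,\omega}{\Gamma^2}\sqrt{\frac{\lambda\mu_0}{L}},\qquad
k\ge C\Big(\frac{\Gamma^4\|\Cm\|^2L}{\lambda^2\mu_0}+d\Big),\qquad
t_0=\Big\lceil\frac{C\log(s\Gamma^2L/\omega^2)}{\eta s\lambda\mu_0}\Big\rceil .
\]
(1) With probability at least $1-4p$, the conclusions of Theorem~\ref{thm:main} hold for all $t\ge t_0$.

\noindent(2) If also $\eps\le c\zeta/(\Gamma\sqrt d)$, then with probability at least $1-4p-2e^{-(k+d)}-Ke^{-100d}$ we have $|f_t(x)-m_l|<\zeta$ for all $l$, all $x\in\cB_l$ and all $t_0\le t\le2t_0$. For $\zeta=\delta/2-2\rho$, every augmentation is then classified correctly.
\end{thm}

The proof is in Appendix~\ref{app:small}. To compare with \eqref{eq:old}, take $P=\Pi$, $\nu=1$, $\mu_0\asymp1/K$, $\rho\le\delta/32$, $s\asymp\delta/K$ and $p=K^{-100}$. The conditions become
\[
\eps\le\widetilde O\big(\min\{\delta^{3/2}\lambda^{1/2}K^{-3/2},\ \delta/\sqrt d\}\big),\qquad
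k\ge\widetilde\Omega\big(K\|\Cm\|^2/\lambda^2+d\big).
\]
Up to logarithms, this range of radii contains that of \eqref{eq:old} whenever $\delta\ge\lambda^3/K$. The requirement $k\gtrsim d$ is also used in the proof in \cite{zhou}. All refined labels are now correct for all $t\ge t_0$, at a width independent of $n$.

It remains to ask whether $\alpha$ must be so close to one, and whether the time window in part (2) is needed. The answer to both questions is yes.

\begin{thm}\label{thm:sharp}
Let $\phi(u)=u$, $\rho\le1/4$ and $0<\eps\le1/2$, and let $n$ be a multiple of $4$ with $\rho n\ge40$. For each $s\in(0,1)$ there is a $(\rho,\eps,2)$-corrupted dataset of size $n$, with two orthonormal vanilla samples and $\mu_0=1/2$, for which $Q=3+4/p$ is admissible for every $\omega$. On this dataset, for every width and initialization and all large $t$, averaged SLR behaves as follows.

\noindent(1) If $P=\Pi$ and $s>6/\sqrt{\rho n}$, then $f_t$ misclassifies a training crop.

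\noindent(2) If $\tilde x=x$, then $f_t$ misclassifies a training crop.

\noindent(3) If $P=\Pi$, then $f_t$ misclassifies a point of a cap.
\end{thm}

The proof is in Appendix~\ref{app:sharp}. On these data with $P=\Pi$, Theorem~\ref{thm:main} gives exact recovery for $s\le c/\sqrt{\rho n}$, so part (1) matches it up to a constant. Part (2) shows that \cite[Theorem 2]{zhou}, whose hypotheses allow $\tilde x=x$ and a constant $\alpha$, must be read as a statement about a stopping time. It does not hold for all $t\ge t_0$.

\noindent\textbf{Limitation Discussion.} Like \cite{zhou}, we analyze the quadratic loss without label sharpening. Assumption~\ref{as:pos} is an extra hypothesis, although Theorem~\ref{thm:lower} shows that one of this kind is necessary. Our weight $\alpha$ is constant and closer to one than in \cite{zhou}, and the number of iterations grows with $1/(1-\alpha)$. The polynomials in Corollary~\ref{cor} are not optimized, and their degree grows like $1/\Delta$. At large radius we bound the error on random unseen augmentations, not on all of them. Appendix~\ref{app:lower} shows that no learner can be correct on all of them in general.

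\section{Conclusion}
The positive in SLR does more than slow down gradient descent. It turns training into descent on an objective whose low sublevel sets contain only networks that are close to the mean label of each sample. We showed that a finite network enters such a set and stays there. This gives label recovery without early stopping, at radii where learning from crops and labels alone is impossible. The cross-entropy loss and sharpened labels remain open.

\begin{thebibliography}{99}\small
\bibitem{zhou} P. Zhou, C. Xiong, X.-T. Yuan, S. Hoi. A theory-driven self-labeling refinement method for contrastive representation learning. NeurIPS, 2021. Numbering follows arXiv:2106.14749.
\bibitem{li} M. Li, M. Soltanolkotabi, S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. AISTATS, 2020.
\bibitem{dong} B. Dong, J. Hou, Y. Lu, Z. Zhang. Distillation $\approx$ early stopping? Harvesting dark knowledge utilizing anisotropic information retrieval for overparameterized neural network. arXiv:1910.01255, 2019.
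\bibitem{das} R. Das, S. Sanghavi. Understanding self-distillation in the presence of label noise. ICML, 2023.
\bibitem{jeong} H. Jeong, H. W. Chung. Rethinking self-distillation: label averaging and enhanced soft label refinement with partial labels. ICLR, 2025.
\bibitem{wei} C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR, 2021.
\bibitem{xue} Y. Xue, K. Whitecross, B. Mirzasoleiman. Investigating why contrastive learning benefits robustness against label noise. ICML, 2022.
\bibitem{haochen} J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
\bibitem{oberman} A. M. Oberman. Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513, 2026.
\bibitem{ollivier} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
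\bibitem{lgc} D. Zhou, O. Bousquet, T. N. Lal, J. Weston, B. Sch\"olkopf. Learning with local and global consistency. NIPS, 2003.
\bibitem{ji} Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
\bibitem{richards} D. Richards, I. Kuzborskij. Stability \& generalisation of gradient descent for shallow neural networks without the neural tangent kernel. NeurIPS, 2021.
\bibitem{oymak} S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
\bibitem{sss} S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.
\bibitem{chizat} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{daniely} A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NIPS, 2016.
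\bibitem{mohri} M. Mohri, A. Rostamizadeh, A. Talwalkar. \emph{Foundations of Machine Learning}, 2nd ed. MIT Press, 2018.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\end{thebibliography}

\appendix
\section{Structure of This Document}
Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}. Appendix~\ref{app:three} sets up notation and then proves Theorem~\ref{thm:main}, Theorem~\ref{thm:Q}, Corollary~\ref{cor}, Theorem~\ref{thm:small} and Theorem~\ref{thm:sharp}, in this order.

\section{Proofs of the Results in Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $u(\theta)=(\cos\theta,\sin\theta)$ and $\vartheta=\pi/8$, so that $\|u(\theta+\vartheta)-u(\theta)\|=\eps$. Choose positive integers with $n''=\rho(n'+n'')$. Take $n'$ crops at $u(-2\vartheta)$ and $n''$ crops at $u(0)$, all labeled $+1$, and $n'$ crops at $u(2\vartheta)$ labeled $-1$. In both datasets $\cc_1$ has true label $+1$ and owns the crops at $u(-2\vartheta)$, while $\cc_2$ has true label $-1$ and owns those at $u(2\vartheta)$.

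In the first dataset, $\cc_1=u(-\vartheta)$, $\cc_2=u(3\vartheta)$, and the crops at $u(0)$ belong to $\cc_1$. No label is wrong. In the second, $\cc_1=u(-3\vartheta)$, $\cc_2=u(\vartheta)$, and the crops at $u(0)$ belong to $\cc_2$. A fraction $\rho$ of the crops of $\cc_2$ is wrongly labeled.

The learner has the same input in both cases, and the crops at $u(0)$ have opposite true labels. The two expected numbers of errors therefore sum to at least $n''\ge\rho n/2$.
\end{proof}

If the crops at $u(0)$ are deleted, the two datasets have the same crops, labels and positives. The point $u(0)$ still lies in caps of opposite classes. So even with positives, no learner is always correct on the entire caps.

\section{Proofs of the Results in Section~\ref{sec:main}}\label{app:three}
\subsection{Preliminaries}
We write $f(W)$ for $f(W,\cdot)\in L^2(\mu)$, and $w_j$ for row $j$ of $W$. Row $j$ of $\nabla f(W,x)$ is $v_j\phi'(\ip{w_j}x)x$. Hence, for all $W$, $U$ and unit $x$,
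\begin{equation}\label{eq:taylor}
\|\nabla f(W,x)\|_F\le\Gamma,\qquad
\big|f(W+U,x)-f(W,x)-\ip{\nabla f(W,x)}{U}\big|\le\frac{\Gamma\|U\|_F^2}{2\sqrt k}.
\end{equation}
The Jacobian $J(W)$ maps $U$ to $\ip{\nabla f(W,\cdot)}U\in L^2(\mu)$, and has norm at most $\Gamma$.

By Assumption~\ref{as:pos}, $P$ is a self-adjoint contraction with $P\Pi=\Pi P=\Pi$. Let $M=I-\alpha P=sI+\alpha(I-P)$, and write $\ip h{h'}_M=\ip h{Mh'}$ with norm $\|h\|_M$. The operator $M$ equals $sI$ on the range of $\Pi$. On the kernel of $\Pi$ it lies between $\kappa I$ and $2I$. Thus
\begin{equation}\label{eq:M}
s\|\Pi h\|^2+\kappa\|h-\Pi h\|^2\le\|h\|_M^2\le2\|h\|^2,\qquad\|Mh\|\le\sqrt2\|h\|_M .
\end{equation}
Define
\[
\fd=sM^{-1}y,\qquad\cE(W)=\|f(W)-\fd\|_M,\qquad\Phi(W)=\tfrac12\cE(W)^2,
\]
and abbreviate $\cE_t=\cE(W_t)$ and $\Phi_t=\Phi(W_t)$. We have $\fd-m=sM^{-1}(y-m)$, where $y-m$ lies in the kernel of $\Pi$ and $\|y-m\|^2\le\|y-y^*\|^2\le4\rho$. By \eqref{eq:s},
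\begin{equation}\label{eq:bias}
\Pi\fd=m,\qquad\max\big\{\|\fd-m\|_M,\ s\|y-m\|\big\}\le2s\sqrt{\rho/\kappa}\le\omega .
\end{equation}
Let $\EE_t$ denote expectation given $W_0,\dots,W_t$. In both versions of SLR, $\eta_t\le1/(10\Gamma^2)$.

\begin{lem}\label{lem:grad}
(a) $\EE_tG_t=\nabla\Phi(W_t)=J(W_t)^*M(f_t-\fd)$.

\noindent(b) $\EE_t\|G_t\|_F^2\le\Gamma^2(4\cE_t^2+12\omega^2)$.

\noindent(c) If $\cE(W)\le\Gamma\sqrt k$, then $\Phi(W+U)\le\Phi(W)+\ip{\nabla\Phi(W)}U+2\Gamma^2\|U\|_F^2$ for every $U$.
\end{lem}
\begin{proof}
(a) Given $z$, the mean residual is $f_t-\alpha Pf_t-sy=M(f_t-\fd)$. Since $M$ is self-adjoint, applying $J(W_t)^*$ gives $\nabla\Phi(W_t)$.

(b) Let $h=f_t-m$. The sampled residual is $r=h(z)-\alpha h(\tilde z)-s(y-m)$. By Jensen's inequality and \eqref{eq:taylor}, $\EE_t\|G_t\|_F^2\le\Gamma^2\EE r^2$ in both versions. Moreover,
\[
\EE\big(h(z)-\alpha h(\tilde z)\big)^2=(1+\alpha^2)\|h\|^2-2\alpha\ip h{Ph}\le2\|h\|_M^2 .
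\]
By \eqref{eq:bias}, $\EE r^2\le(\sqrt2(\cE_t+\omega)+\omega)^2\le4\cE_t^2+12\omega^2$.

(c) Write $f(W+U)-f(W)=J(W)U+e$. By \eqref{eq:taylor}, this difference has norm at most $\Gamma\|U\|_F$, and $\|e\|\le\Gamma\|U\|_F^2/(2\sqrt k)$. Expanding the square and using \eqref{eq:M},
\[
\Phi(W+U)-\Phi(W)-\ip{\nabla\Phi(W)}U\le\sqrt2\,\cE(W)\|e\|+\Gamma^2\|U\|_F^2\le2\Gamma^2\|U\|_F^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsubsection{Proof roadmap}
In the first step we find a reference network near $W_0$ with small $\cE$. In the second step we show that SLR moves towards the reference until its own $\cE$ is small. These are the only steps that use the linearization of the network. In the third step we show that $\cE$ stays small forever. This uses only Lemma~\ref{lem:grad}, which holds at any distance from $W_0$, and it is why the width does not depend on a horizon. In the fourth step we convert the bound on $\cE$ into label recovery.

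\subsubsection{Auxiliary results}
Let $\tau$ be the first $t$ with $\cE_t\le16\omega$. Lemmas~\ref{lem:ref} and~\ref{lem:entry} assume the hypotheses of Theorem~\ref{thm:main}. Lemmas~\ref{lem:stay} and~\ref{lem:convert} need no condition on $k$ or $Q$.

\begin{lem}[Reference]\label{lem:ref}
With probability at least $1-2p$ over $W_0$, there is $W^\circ$ with $\|W^\circ-W_0\|_F^2\le2Q$ and $\cE(W^\circ)\le7\omega$.
\end{lem}
\begin{lem}[Entry]\label{lem:entry}
Given such a $W_0$, with probability at least $1-p$ we have $\tau<t_0$ and $\|W_\tau-W^\circ\|_F^2\le2Q/p$.
\end{lem}
\begin{lem}[Persistence]\label{lem:stay}
With probability at least $1-p$, and surely for averaged SLR, every finite $t\ge\tau$ satisfies $\cE_t\le17\omega$ and $\|W_t-W_\tau\|_F\le\omega(17\sqrt{S_t}+1)$.
\end{lem}
\begin{lem}[Recovery]\label{lem:convert}
If $\cE_t\le17\omega$, then $|\Pi f_t-m|\le0.18\zeta$ for every $l$, and the conclusions of Theorem~\ref{thm:main} hold at iteration $t$.
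\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:ref}--\ref{lem:stay}, with probability at least $1-4p$ we have $\cE_t\le17\omega$ for all $t\ge t_0$. Apply Lemma~\ref{lem:convert}.
\end{proof}

\subsubsection{Proofs of the auxiliary results}
\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Let $\theta=\omega^2/Q$, $J_0=J(W_0)$ and $H_k=J_0J_0^*$. The kernel of $H_k$ is a mean of at least $k/2$ i.i.d.\ kernels that are bounded by $\Gamma^2$ and have expectation $\cK$. So $\EE\|H_k-H\|_{\rm HS}^2\le2\Gamma^4/k$, and $\|H_k-H\|\le\theta$ with probability at least $1-p$.

Next we control $f_0$, which is zero for paired initialization. For standard initialization and $h\in L^2(\mu)$, let $\psi(w)=\EE_\mu[h(z)\phi(\ip wx)]$. Then $\ip h{f_0}=\sum_jv_j\psi(w_j)$. Since $\sum v_j=0$ and $\sum v_j^2=1$, the Gaussian Poincar\'e inequality gives
\[
\EE\ip h{f_0}^2=\operatorname{Var}\psi(w)\le\EE\|\nabla\psi(w)\|^2=\ip h{Hh}.
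\]
Summing over an orthonormal eigenbasis of $H$ yields $\EE\ip{f_0}{(H+\theta)^{-1}f_0}\le N(\theta)$. With probability at least $1-p$, this quadratic form is at most $N(\theta)/p$.

Let $g$ be as in \eqref{eq:Q}. If $\iota:\cH\to L^2(\mu)$ is the natural map, then $H=\iota\iota^*$, and so $\ip g{(H+\theta)^{-1}g}\le\|g\|_\cH^2$. Put $u=(H+\theta)^{-1}(g-f_0)$. On the two events above,
\[
\ip u{(H+\theta)u}\le2\|g\|_\cH^2+2N(\theta)/p\le2Q .
\]
Set $U=J_0^*u$ and $W^\circ=W_0+U$. Then $\|U\|_F^2=\ip u{H_ku}\le2Q$, and
\[
\|f_0+J_0U-g\|=\|(H_k-H-\theta)u\|\le2\theta\|u\|\le2\sqrt{2\theta Q}=2\sqrt2\,\omega .
\]
The Taylor remainder in \eqref{eq:taylor} is at most $\Gamma Q/\sqrt k\le\omega/10$. Hence $\|f(W^\circ)-m\|\le4\omega$. By \eqref{eq:M} and \eqref{eq:bias}, $\cE(W^\circ)\le(4\sqrt2+1)\omega\le7\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entry}]
Let $V_t=\|W_t-W^\circ\|_F^2$. Let $\tau'$ be the first $t$ with $V_t>2Q/p$, and let $\sigma=\min(\tau,\tau')$. For $t<\sigma$, write $f(W^\circ)=f_t+J(W_t)(W^\circ-W_t)+e$. By \eqref{eq:taylor}, $|e|\le\Gamma Q/(p\sqrt k)\le\omega/2$, so $\|e\|_M\le\omega$. Since $\cE_t>16\omega$,
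\[
\ip{\nabla\Phi(W_t)}{W_t-W^\circ}=\big\langle f_t-\fd,\ (f_t-\fd)-(f(W^\circ)-\fd)+e\big\rangle_M\ge\cE_t^2-8\omega\cE_t\ge\tfrac12\cE_t^2 .
\]
Lemma~\ref{lem:grad}(b) gives $\EE_t\|G_t\|_F^2\le5\Gamma^2\cE_t^2$. Therefore
\[
\EE_tV_{t+1}\le V_t-\eta_t\cE_t^2+5\Gamma^2\eta_t^2\cE_t^2\le V_t-128\,\eta_t\omega^2 .
\]
Thus $Y_t=V_{t\wedge\sigma}+128\omega^2S_{t\wedge\sigma}$ is a nonnegative supermartingale with $Y_0\le2Q$. By Ville's maximal inequality, $\sup_tY_t\le2Q/p$ with probability at least $1-p$. On this event $V_{t\wedge\sigma}\le2Q/p$ for all $t$, so $\sigma=\tau$. Also $128\omega^2S_{t_0\wedge\tau}\le2Q/p<128\omega^2S_{t_0}$, which forces $\tau<t_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stay}]
Let $\tau''$ be the first $t\ge\tau$ with $\cE_t>17\omega$. Put $D_t=\nabla\Phi(W_t)$ and $\xi_t=G_t-D_t$. For $\tau\le t<\tau''$, Lemma~\ref{lem:grad}(c) and $\eta_t\le1/(10\Gamma^2)$ give
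\begin{equation}\label{eq:descent}
\Phi_{t+1}\le\Phi_t-\frac{\eta_t}2\|D_t\|_F^2-\eta_t\ip{D_t}{\xi_t}+4\Gamma^2\eta_t^2\|\xi_t\|_F^2 .
\end{equation}
For these $t$, Lemma~\ref{lem:grad}(a,b) bounds both $\|D_t\|_F^2$ and $\EE_t\|\xi_t\|_F^2$ by $1168\,\Gamma^2\omega^2$. The indicator $I_t$ of $\{\tau\le t<\tau''\}$ is determined by $W_0,\dots,W_t$. Consider the partial sums of
\[
\sum_tI_t\eta_t\ip{D_t}{\xi_t},\qquad\sum_tI_t\eta_t\xi_t,\qquad\sum_t4I_t\Gamma^2\eta_t^2\|\xi_t\|_F^2 .
\]
For averaged SLR they vanish. For sampled SLR, let $A=\Gamma^4\sum_t\eta_t^2\le cp$. The first two are martingales with second moments at most $CA\omega^4$ and $CA\omega^2$. The third has expectation at most $CA\omega^2$. If $c$ is small, the inequalities of Doob and Markov show that, with probability at least $1-p$, their magnitudes never exceed $\omega^2$, $\omega$ and $\omega^2$ respectively.

On this event, summing \eqref{eq:descent} gives, for all finite $t$ with $\tau\le t\le\tau''$,
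\[
\Phi_t+\frac12\sum_{\tau\le i<t}\eta_i\|D_i\|_F^2\le130\,\omega^2<\frac12(17\omega)^2 .
\]
Hence $\tau''=\infty$. By Cauchy--Schwarz, $\|W_t-W_\tau\|_F\le\sqrt{260\,\omega^2S_t}+\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
By \eqref{eq:bias}, $\|f_t-m\|_M\le18\omega$. Then \eqref{eq:M} and \eqref{eq:s} give
\[
|\Pi f_t-m|\le\frac{18\omega}{\sqrt{s\mu_0}}\le0.18\zeta\ \ \text{for every }l,\qquad
\|f_t-\Pi f_t\|\le\frac{18\omega}{\sqrt\kappa}\le0.18\zeta\sqrt\nu .
\]
By Chebyshev's inequality, $\mu(|f_t-\Pi f_t|\ge\zeta/4)<\nu$. Together with $|m-y^*|\le2\rho$, this proves (2).

For (1), write $\bar y^t=sy+\alpha(\Pi f_t+b)$. Here $b=(f_t-\Pi f_t)(\tilde z)$ for sampled SLR and $b=P(f_t-\Pi f_t)$ for averaged SLR. In both cases $\EE b^2\le\|f_t-\Pi f_t\|^2$, and in the second case $b=0$ if $P=\Pi$. The norm bound follows from the triangle inequality. Since $s|y-m|\le\zeta/2$, we have $|\bar y^t-m|<\zeta$ whenever $|b|<\zeta/4$, and Chebyshev's inequality applies again.

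If $\zeta=\delta/2-2\rho$, a number at distance less than $\zeta$ from $m$ is at distance less than $\delta/2$ from $y^*$, so it rounds correctly. On a dataset, a set of measure less than $1/n$ is empty. So for $\nu=1/n$ we have $|f_t-\Pi f_t|<\zeta/4$ at every crop, and hence $|b|<\zeta/4$ for every positive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Q}}\label{app:Q}
\begin{proof}
\textbf{Step 1: polynomial steps.} Note that $\vartheta+\Delta\le\pi/2$. Set
\[
\Lambda=\log(12K/\omega),\qquad\varsigma^2=\Delta^2/(8\Lambda),\qquad D=\lceil4\Lambda/\Delta\rceil .
\]
Let $\chi$ be the $2\pi$-periodic indicator of $|\theta|\le\vartheta+\Delta/2$. Its cosine coefficients satisfy $|\hat\chi_0|\le1$ and $|\hat\chi_j|\le1/j$. For $Z\sim\mathcal N(0,1)$,
\[
\EE\chi(\theta+\varsigma Z)=\sum_{j\ge0}\hat\chi_je^{-\varsigma^2j^2/2}\cos j\theta .
\]
Since $\Pr(|\varsigma Z|\ge\Delta/2)\le2e^{-\Lambda}$, this function is within $2e^{-\Lambda}$ of $1$ on $[0,\vartheta]$ and of $0$ on $[\vartheta+\Delta,\pi]$. The terms with $j>D$ contribute at most
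\[
\int_D^\infty u^{-1}e^{-\varsigma^2u^2/2}\,du\le(\varsigma D)^{-2}e^{-\varsigma^2D^2/2}\le e^{-\Lambda}.
\]
Let $T_j$ be the Chebyshev polynomials and $q_0=\sum_{j\le D}\hat\chi_je^{-\varsigma^2j^2/2}T_j$. Then $q_0$ is within $3e^{-\Lambda}$ of $1$ on $[\cos\vartheta,1]$ and of $0$ on $[-1,\cos(\vartheta+\Delta)]$. Let $q$ be either of
\[
q_0(u)-q_0(-u),\qquad q_0(u)+q_0(-u)-2q_0(0).
\]
The first is odd and the second is even, and neither has a constant term. Each is within $12e^{-\Lambda}=\omega/K$ of $1$ on $[\cos\vartheta,1]$ and of $0$ for $|u|\le\cos(\vartheta+\Delta)$. The recurrence $T_{j+1}=2uT_j-T_{j-1}$ shows that the absolute coefficients of $T_j$ sum to at most $3^j$. So those of $q$ sum to at most $3^{D+1}$.

If $x\in\cB_l$, then $\ip{\cc_l}x\ge\cos\vartheta$, and $|\ip{\cc_{l'}}x|\le\cos(\vartheta+\Delta)$ for $l'\ne l$. Therefore
\[
g(x)=\sum_lm_l\,q(\ip{\cc_l}x)\qquad\text{satisfies}\qquad|g(x)-m_l|\le\omega\ \text{ on each }\cB_l .
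\]

\textbf{Step 2: general activations.} For a function $\psi$, let $\hat\psi_j$ be its coefficients in the orthonormal Hermite basis. On the sphere, $\cK(x,x')=\sum_{j\ge1}a_j\ip x{x'}^j$ with $a_j=(\widehat{\phi'}_{j-1})^2$; see \cite{daniely}. If $a_j>0$, then $\cH$ contains the space of the kernel $a_j\ip x{x'}^j$. It thus contains all homogeneous polynomials of degree $j$, and $\|\ip{\cc}\cdot^j\|_\cH\le a_j^{-1/2}$ for unit $\cc$.

If $\phi$ is not affine, then $\phi'$ is bounded and not constant, so it is not a polynomial. Hence $a_j>0$ for infinitely many $j$ of one parity. Choose $q$ of that parity. Multiplying monomials by powers of $\|x\|^2=1$ shows that $g\in\cH$. Since $\operatorname{tr}H\le\Gamma^2$, dominated convergence gives $\theta N(\theta)\to0$ as $\theta\to0$. So $N(\omega^2/Q)/Q\to0$, and every large $Q$ is admissible. This proves (1).

\textbf{Step 3: sigmoid and softplus.} The sigmoid has the classical representation
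\[
\psi(u)=\frac12+\frac12\tanh\frac u2=\frac12+\int_0^\infty\frac{\sin(\xi u)}{\sinh(\pi\xi)}\,d\xi .
\]
The $j$th Hermite coefficient of $u\mapsto e^{i\xi u}$ is $(i\xi)^je^{-\xi^2/2}/\sqrt{j!}$. For odd $j$, restricting the integral below to $[\sqrt j,\sqrt j+1]$ and using $j!\le j^j$ gives
\[
|\hat\psi_j|=\frac1{\sqrt{j!}}\int_0^\infty\frac{\xi^je^{-\xi^2/2}}{\sinh(\pi\xi)}\,d\xi\ge e^{-(\sqrt j+1)^2/2-\pi(\sqrt j+1)}\ge e^{-9j}.
\]
For the softplus, $\phi'=\psi$, so $a_j=\hat\psi_{j-1}^2\ge e^{-18j}$ for even $j\ge2$. For the sigmoid, $a_j=j\hat\psi_j^2\ge e^{-18j}$ for odd $j$. With $q$ of the matching parity,
\[
\|g\|_\cH^2\le\big(K3^{D+1}e^{9D}\big)^2\le(12K/\omega)^{C/\Delta}.
\]
On a dataset, $N(\theta)\le n$. This proves (2).
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
(1) Take $\zeta=\delta/2-2\rho$ and the largest $s$ allowed by \eqref{eq:s}. For exact recovery take $\nu=1/n$, and note that we may take $\mu_0\ge1/n$. Use $\eta=1/(10\Gamma^2)$ for averaged SLR and $\eta_t=c\sqrt p\,\Gamma^{-2}(t+1)^{-2/3}$ for sampled SLR. Then $1/\omega$ is polynomial in the stated parameters, and $K\le1/\mu_0$. By Theorem~\ref{thm:Q}, $Q$, $k$ and $t_0$ are polynomial too.

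(2) Each coordinate $\mathbf 1\{y=\gamma_r\}$ defines $(\rho,\eps,1)$-corrupted data. Its mean label is at least $1-\rho$ for the true class and at most $\rho$ for the others. Errors smaller than $1/2-\rho$ preserve the largest coordinate. Take a union bound over $r$.

(3) By Lemmas~\ref{lem:ref}--\ref{lem:stay}, $\|W_t-W_0\|_F\le R:=28\sqrt{Q/p}$ for the stated $t$. By \eqref{eq:taylor} and the condition on $k$, $f_t$ is uniformly within $\zeta/16$ of a member of
\[
\mathcal F=\{x\mapsto f_0(x)+\ip{\nabla f(W_0,x)}U:\ \|U\|_F\le R\}.
\]
Let $\ell(u)$ be $0$ for $|u|\le2\rho+9\zeta/16$, be $1$ for $|u|\ge2\rho+15\zeta/16$, and be linear in between. It is $3/\zeta$-Lipschitz. For this member $\hat f$, the empirical mean of $\ell(\hat f-y^*)$ is less than $\nu$ by Theorem~\ref{thm:main}(2). Also $\ell(\hat f-y^*)=1$ wherever $f_t$ errs.

Given $W_0$, contraction bounds the Rademacher complexity of the class $\{\ell(h-y^*):h\in\mathcal F\}$ by $\mathfrak R=3\Gamma R/(\zeta\sqrt n)$. With probability at least $1-p$, the expectation of every function in a $[0,1]$-valued class exceeds its empirical mean by at most $2\mathfrak R+\sqrt{\log(1/p)/(2n)}$ \cite[Theorem 3.3]{mohri}. This gives the claim.
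\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}\label{app:small}
For part (2) we use one result of Li et al.\ \cite{li}, in the case $W=W_0$ of its restatement as \cite[Theorem 5]{zhou}.
\begin{lem}[\cite{li}]\label{lem:li}
For standard initialization and $k\ge Cd$, with probability at least $1-2e^{-(k+d)}-Ke^{-100d}$, we have $|f_0(x)-f_0(\cc_l)|\le C\Gamma\eps\sqrt d$ for all $l$ and all $x\in\cB_l$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $F(W)\in L^2(\mu)$ be the function $z\mapsto f(W,\cc_l)$, and let $\bar J(W)$ be its Jacobian. Let $J_{\Cm}(W)$ be the $K\times kd$ Jacobian of $(f(W,\cc_l))_{l\le K}$. We use $\lambda\le\Gamma^2$, $\|\Cm\|\ge1$, $\mu_0\le1/K$ and $\omega^2\le s/10^4$ without comment.

\textbf{Step 1: initialization.} Each of the following holds with probability at least $1-p$:
\[
\|f_0\|\le C\Gamma\sqrt L,\quad\|f_0-F(W_0)\|\le C\Gamma\eps\sqrt L,\quad\|W_0\|\le3\sqrt k,\quad\sigma_{\min}(J_{\Cm}(W_0))\ge\sqrt{\lambda/2}.
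\]
For the first two, group neuron $j$ with neuron $j+k/2$. Then $f_0(x)$ and $f_0(x)-f_0(\cc_l)$ are sums of independent symmetric variables, and are sub-Gaussian with parameters $C\Gamma$ and $C\Gamma\eps$. By Jensen's inequality over $\mu$, $\EE\exp(\|f_0\|^2/(C\Gamma^2))\le2$, and likewise for the difference. Markov's inequality finishes the argument.

The third is the usual Gaussian bound $\Pr(\|W_0\|>\sqrt k+\sqrt d+u)\le e^{-u^2/2}$. For the fourth, $J_{\Cm}J_{\Cm}^\top$ at $W_0$ is a mean of $k$ i.i.d.\ positive semidefinite matrices of norm at most $\Gamma^2\|\Cm\|^2$, whose expectation has least eigenvalue $\lambda$. The matrix Chernoff inequality \cite{tropp} bounds the failure probability by $K\exp(-k\lambda/(8\Gamma^2\|\Cm\|^2))\le p$.

\textbf{Step 2: a gradient lower bound.} If $\|W-W_0\|_F\le\sqrt k$ and $x\in\cB_l$, the formula for the gradient gives
\begin{equation}\label{eq:var}
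\|\nabla f(W,x)-\nabla f(W,\cc_l)\|_F\le\Gamma\eps\big(1+\|W\|/\sqrt k\big)\le5\Gamma\eps .
\end{equation}
Let $R=C_0\Gamma\sqrt{L/(\lambda\mu_0)}$, with the absolute constant $C_0\ge1$ fixed in Step 3. The constants in the conditions on $\eps$ and $k$ are chosen last, so that in particular $R\le\sqrt k$. Suppose $\|W-W_0\|_F\le R$, and omit the argument $W$. By \eqref{eq:var},
\[
\|J-\bar J\|\le5\Gamma\eps,\qquad\|f-\Pi f\|\le\|f-F\|\le C\Gamma\eps\sqrt L+5\Gamma\eps R\le\omega .
\]
For a unit vector $u\in\mathbb R^K$, the part of $(J_{\Cm}(W)-J_{\Cm}(W_0))^\top u$ belonging to neuron $j$ has norm at most $\Gamma\|\Cm\|/\sqrt k$ times the displacement of $w_j$. So $\|J_{\Cm}(W)-J_{\Cm}(W_0)\|\le\Gamma\|\Cm\|R/\sqrt k\le\sqrt\lambda/5$, and $\sigma_{\min}(J_{\Cm}(W))\ge\sqrt\lambda/2$. Consequently, if $h=\Pi h$ has values $h_l$, then
\[
\|\bar J^*h\|_F^2=\big\|J_{\Cm}^\top(\mu_lh_l)_{l}\big\|^2\ge\tfrac14\lambda\mu_0\|h\|^2 .
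\]
By \eqref{eq:M} and \eqref{eq:bias},
\begin{equation}\label{eq:split}
\cE^2=s\|\Pi f-m\|^2+\|(f-\Pi f)-(\fd-m)\|_M^2\le s\|\Pi f-m\|^2+6\omega^2 .
\end{equation}
If $\cE\ge16\omega$, this gives $s\|\Pi f-m\|^2\ge0.97\cE^2$. Now $\bar J^*=\bar J^*\Pi$, so
\[
\nabla\Phi=s\bar J^*(\Pi f-m)+(J-\bar J)^*M(f-\fd).
\]
Since $\Gamma\eps\le c\sqrt{s\lambda\mu_0}$, we obtain, whenever $\cE\ge16\omega$,
\begin{equation}\label{eq:PL}
\|\nabla\Phi\|_F\ge\big(0.49\sqrt{s\lambda\mu_0}-5\sqrt2\,\Gamma\eps\big)\cE\ge a\,\cE,\qquad a:=\tfrac14\sqrt{s\lambda\mu_0}.
\end{equation}

\textbf{Step 3: entry and persistence.} By Step 1 and \eqref{eq:split}, $\cE_0^2\le C_1s\Gamma^2L\le\Gamma^2k$ for an absolute constant $C_1\ge1$. By Lemma~\ref{lem:grad}(c) and induction, $\cE_{t+1}^2\le\cE_t^2-\eta\|\nabla\Phi(W_t)\|_F^2$ for all $t$. If $t<\tau$ and $\|W_t-W_0\|_F\le R$, then \eqref{eq:PL} gives
\[
\cE_{t+1}^2\le(1-\eta a^2)\cE_t^2,\qquad\cE_{t+1}\le\cE_t-\frac{\eta\|\nabla\Phi(W_t)\|_F^2}{2\cE_t}\le\cE_t-\frac a2\|W_{t+1}-W_t\|_F .
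\]
Take $C_0=8\sqrt{C_1}$, so that $2\cE_0/a\le R$. Summing the second inequality shows inductively that $\|W_t-W_0\|_F\le R$ for all $t\le\tau$. Put $X=s\Gamma^2L/\omega^2\ge10^4$. The first inequality gives $\tau\le\lceil\log(C_1X)/(\eta a^2)\rceil\le t_0$. Lemmas~\ref{lem:stay} and~\ref{lem:convert} now prove (1).

\textbf{Step 4: the entire caps.} For $t\le2t_0$ we have $\omega^2S_t\le C\omega^2X/(s\lambda\mu_0)\le CR^2$. By Lemma~\ref{lem:stay}, $\|W_t-W_0\|_F\le CR\le\sqrt k$ for $t_0\le t\le2t_0$. Lemma~\ref{lem:li} and \eqref{eq:var} then give
\[
|f_t(x)-f_t(\cc_l)|\le C\Gamma\eps(\sqrt d+R)\le\zeta/4\qquad(x\in\cB_l).
\]
The value of $\Pi f_t$ at $l$ is an average of $f_t$ over $\cB_l$, and it is within $0.18\zeta$ of $m_l$ by Lemma~\ref{lem:convert}. Hence $|f_t(x)-m_l|\le\zeta/2+0.18\zeta<\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}
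Work in $\mathbb R^4$ with $\cc_1=e_1$ of true label $-1$ and $\cc_2=e_4$ of true label $+1$. The $n/2$ crops of $\cc_2$ equal $e_4$ and are labeled correctly. The crops of $\cc_1$ form $n/4$ pairs
\[
\sqrt{1-r^2}\,e_1+r\big(a\,e_2\pm\sqrt{1-a^2}\,e_3\big),\qquad0<r\le\eps/2 .
\]
Let $b=\lfloor\rho n/4\rfloor$, so that $b\ge\max\{10,\rho n/8\}$ and $2b+2\le n/4$. Take $b$ pairs with $a=b^{-1/2}$ and the wrong label $+1$. All other pairs have label $-1$. Of these, $b$ have $a=-b^{-1/2}$, one has $a=1$, one has $a=-1$, and the rest have $a=0$. The dataset is $(\rho,\eps,2)$-corrupted. Summing over the crops of $\cc_1$,
\[
\sum a=0,\qquad\sum a^2=8,\qquad\sum ay=4\sqrt b .
\]
Here $\cH$ is the space of linear functions. The mean label $m$ is linear with $\|m\|_\cH^2\le3$, and $N\le4$. So $Q=3+4/p$ is admissible.

We have $f(W,x)=\ip wx$ with $w=W^\top v$. Since $\|v\|=1$, averaged SLR is gradient descent in $w$ on $\frac12\ip f{Mf}-s\ip yf$. This holds both for $P=\Pi$ and for $P=I$, which is the case $\tilde x=x$. The four coordinate functions are nonzero, orthogonal in $L^2(\mu)$, and eigenfunctions of $M$. The first and fourth have eigenvalue $s$. The other two have eigenvalue $1$ if $P=\Pi$, and $s$ if $P=I$. The objective is thus a strictly convex quadratic with Hessian at most $I$, and the iterates converge to
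\[
w=\Big(\frac{m_1}{\sqrt{1-r^2}},\ \frac{\beta\sqrt b}{2r},\ 0,\ 1\Big),\qquad\text{where }\beta=s\text{ if }P=\Pi\text{ and }\beta=1\text{ if }P=I .
\]
At a crop with $a=1$, whose true label is $-1$, the limiting prediction is at least $-1+\beta\sqrt b/2$. This is positive in cases (1) and (2). At the point $\sqrt{1-\eps^2/4}\,e_1+(\eps/2)e_2\in\cB_1$, it is at least $-1+\beta\sqrt b\,\eps/(4r)$. Choosing $r<s\eps/4$ makes this positive, which proves (3).
\end{proof}

\end{document}
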